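# A Short Proof of the Region of Attraction Guarantee for Penalty-Based Safe Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the theorem of Mestres and Cortés on the controller that enforces a control barrier function (CBF) inequality and penalizes a control Lyapunov function (CLF) inequality. Consider a Lyapunov sublevel set on which the two inequalities are compatible. We show that, if the controller is continuous, every small enough penalty parameter steers the safe part of this set into a prescribed neighborhood of the origin. The proof uses one cost comparison and a nested family of compact sets, and needs no characterization of incompatible points. We also recover the original explicit threshold on the parameter, without assuming continuity. The set shown to be asymptotically stable is the safe part of a smaller sublevel set. Examples show that an arbitrary neighborhood cannot play this role, and that continuity cannot be dropped from the first result.

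## I. Introduction

A feedback law that gives priority to safety may lose the ability to stabilize. It is therefore useful to know from which initial conditions such a law still brings the state near the desired equilibrium. For a quadratic program (QP) with a hard safety constraint and a linear stability penalty, this question is addressed by [1, Theorem 5.3]. Our aim is to give a simpler proof of that result.

*Literature Review:* The usual way of combining a CLF with a CBF is a QP in which the CLF inequality is relaxed [2]. Its closed loop may have unwanted equilibria [3], [4]. Explicit formulas provide another route to safe stabilization [5], [6], but they define controllers different from the one studied here. The possible discontinuity of QP controllers is examined in [7], [8].

The closest work is [1], which contains the only proof of the theorem that we know. That proof starts from an algebraic description of the points where the CLF and the CBF conflict, obtained from [9]. It then surrounds two degenerate sets by neighborhoods, after rescaling the decay rate, and bounds the closed-form controller on the resulting regions.

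Our tools are classical. The comparison of optimal costs, and the monotonicity it yields, form the basic lemma of penalty methods [10]. The passage from pointwise to uniform bounds is the argument of Dini's theorem. Choosing a gain by compactness between two level sets is standard in semiglobal practical stabilization [11].

*Statement of Contributions:* We observe that these tools replace the whole analysis of degenerate sets in [1]. Compatibility supplies a competitor in the QP, so at each state any violation of the CLF inequality vanishes with the penalty parameter. The violation is monotone in the parameter, so for a continuous controller it vanishes uniformly on compact sets. This argument has no case distinctions and does not use the formula for the controller. The formula serves only to check the explicit threshold of [1], whose constants are defined through it, and to test for continuity. We also correct two points in [1], concerning the shape of the stabilized set and the regularity of the controller, and justify each correction by a counterexample. No result of [1] or [9] is used.

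## II. Preliminaries on CLFs and CBFs

We work with the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
where $f,g$ are locally Lipschitz and $f(0)=0$. Let $V,h:\mathbb R^n\to\mathbb R$ be continuously differentiable. The safe set $\mathcal C=\{h\ge0\}$ contains the origin and lies in an open set $\mathcal D$. Let $W:\mathbb R^n\to\mathbb R$ be continuous and positive away from the origin. Let $\alpha:\mathbb R\to\mathbb R$ be continuous and strictly increasing, with $\alpha(0)=0$. With
$$a=L_fV+W,\qquad b=L_gV,\qquad c=-L_fh-\alpha(h),\qquad d=-L_gh,$$
the CLF and CBF inequalities read
$$a(x)+b(x)^Tu\le0, \tag{2}$$
$$c(x)+d(x)^Tu\le0. \tag{3}$$
We write $\Gamma_\ell=\{V\le\ell\}$ and $S_\ell=\Gamma_\ell\cap\mathcal C$.

**Definition 1** *(CLF, CBF, and compatibility):* The function $V$ is a **CLF** on $\mathcal D$ if it is positive definite, each $\Gamma_\ell\cap\mathcal D$ is compact, and (2) is solvable at each $x\in\mathcal D\setminus\{0\}$. The function $h$ is a **CBF** if (3) is solvable at each $x\in\mathcal C$. They are **compatible** at $x\in\mathcal C$ if one input, called a compatible input, solves both inequalities.

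Throughout, $V$ is a CLF and $h$ is a CBF, so every $S_\ell$ is compact. As in [1, Section IV], we assume that (3) is solvable on an open set $\mathcal O\supseteq\mathcal C$, which we take inside $\mathcal D$.

A *solution* of a closed-loop system is a differentiable curve in $\mathcal O$ that satisfies the equation at all times. Our statements apply to every solution for as long as it is defined, so uniqueness is not needed. If the feedback is continuous on $\mathcal O$, solutions exist by Peano's theorem, and those confined to some $S_\ell$ extend to all $t\ge0$. Stability refers to initial conditions in $\mathcal C$. Unsafe initial conditions are treated in Remark 1.

## III. Problem Statement

For $\epsilon>0$ and $x\in\mathcal O$, the safety QP with stability penalty of [1] is
$$u_\epsilon(x)=\arg\min_{u\in\mathbb R^m}\ \tfrac12\|u\|^2+\tfrac1\epsilon\big(a(x)+b(x)^Tu\big)\quad\text{s.t. (3)}. \tag{4}$$
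Let $z_\epsilon=a+b^Tu_\epsilon$ be the residual of the CLF inequality. Along the closed loop of (1) and (4),
$$\dot V=z_\epsilon-W,\qquad \dot h\ge-\alpha(h).$$

**Problem 1:** Given $\nu>0$ such that $V$ and $h$ are compatible on $S_\nu\setminus\{0\}$, find values of $\epsilon$ for which $S_\nu$ is forward invariant and is attracted to a small, asymptotically stable set around the origin. △

## IV. Properties of the QP with Penalty

We begin with the comparison on which the proof rests.

**Lemma 4.1** *(Cost comparison):* Let $x\in\mathcal O$.

1. If $v$ satisfies (2) and (3) at $x$, then $z_\epsilon(x)\le\frac\epsilon2\|v\|^2$.
2. If $0<\epsilon<\delta$, then $z_\epsilon(x)\le z_\delta(x)$.

*Proof:* For any $v$ satisfying (3), optimality in (4) gives
$$\tfrac1\epsilon\big(z_\epsilon-a-b^Tv\big)\le\tfrac12\big(\|v\|^2-\|u_\epsilon\|^2\big).$$
The first claim follows at once. For the second, take $v=u_\delta$ and add the same inequality with $\epsilon$ and $\delta$ exchanged. This yields $(\frac1\epsilon-\frac1\delta)(z_\epsilon-z_\delta)\le0$. ∎

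Next we recall the explicit threshold of [1]. Completing the square in (4) shows that $u_\epsilon$ is the projection of $-b/\epsilon$ onto the set defined by (3). Put $e=c-d^Tb/\epsilon$. Then $u_\epsilon=-b/\epsilon$ if $e\le0$. If $e>0$, feasibility forces $d\ne0$, and $u_\epsilon=-b/\epsilon-e\,d/\|d\|^2$. In particular, $u_\epsilon$ is continuous at every point where $(c,d)\neq(0,0)$. Substitution gives, as in [1],
$$z_\epsilon=\begin{cases}a-\|b\|^2/\epsilon,& e\le0,\\[2pt] B-|C|/\epsilon,& e>0,\end{cases}\qquad B=a-\frac{c\,b^Td}{\|d\|^2},\quad C=\frac{(b^Td)^2}{\|d\|^2}-\|b\|^2\le 0. \tag{5}$$

Let $\mathcal V$ be a neighborhood of the origin. Let $\bar{\mathcal V}$ be any set on which $a\le0$, and let $\mathcal W$ be any set such that $e>0$ and $B\le0$ on $\mathcal W\setminus\{0\}$. The neighborhoods used in [1] are particular choices of these sets. Define
$$M_1=\sup_{\Gamma_\nu}|a|,\qquad M_2=\sup_{\Gamma_\nu\cap\{e>0\}}|B-a|,$$
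$$M_3=\inf_{\Gamma_\nu\setminus(\mathcal V\cup\bar{\mathcal V})}\|b\|^2,\qquad M_4=\inf_{(\Gamma_\nu\cap\{e>0\})\setminus(\mathcal V\cup\mathcal W)}|C|,$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The condition of [1] is $\epsilon<\bar\epsilon:=\min\{M_3/M_1,\ M_4/(M_1+M_2)\}$, that is,
$$\epsilon M_1<M_3\qquad\text{and}\qquad\epsilon(M_1+M_2)<M_4. \tag{6}$$

## V. Analysis of the Region of Attraction

We now solve Problem 1. In the next result, parts (i) and (ii) each give values of $\epsilon$ for which $V$ decreases, and part (iii) draws the consequences for the dynamics.

**Theorem 5.1** *(Region of attraction for small penalty parameters):* Let $\nu>0$ be such that $V$ and $h$ are compatible on $S_\nu\setminus\{0\}$. Let $\mathcal V$ be any neighborhood of the origin, and consider the condition
$$z_\epsilon\le W/2\quad\text{on } S_\nu\setminus\mathcal V. \tag{7}$$

(i) If each $u_\epsilon$ is continuous on $S_\nu\setminus\{0\}$, then (7) holds for all sufficiently small $\epsilon$.

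(ii) If $\epsilon<\bar\epsilon$, then (7) holds. In fact, $z_\epsilon\le0$ on $(\Gamma_\nu\cap\mathcal O)\setminus\mathcal V$.

(iii) If (7) holds and $\mathcal V\subseteq\Gamma_\mu$ with $0<\mu<\nu$, then $S_\mu$ is asymptotically stable, and $S_\nu$ is forward invariant and lies in the region of attraction of $S_\mu$. Solutions from $S_\nu$ enter $S_\mu$ within a uniformly bounded time and remain there.

*Proof:* (i) The sets
$$F_\epsilon=\{x\in S_\nu\setminus\operatorname{int}\mathcal V:\ z_\epsilon(x)\ge W(x)/2\}$$
are compact. They shrink as $\epsilon$ decreases, by the second claim of Lemma 4.1. No point lies in all of them, by the first claim and because $W(x)>0$ for $x\neq0$. Hence $F_\epsilon$ is empty for all small $\epsilon$.

(ii) Suppose $z_\epsilon(x)>0$ at some $x\in(\Gamma_\nu\cap\mathcal O)\setminus\mathcal V$, and apply (5). If $e(x)\le0$, then $\|b(x)\|^2<\epsilon a(x)$, so $x\notin\bar{\mathcal V}$ and $M_3<\epsilon M_1$. If $e(x)>0$, then $|C(x)|<\epsilon B(x)$, so $x\notin\mathcal W$ and $M_4<\epsilon(M_1+M_2)$. Both conclusions contradict (6).

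(iii) A differentiable function of time cannot rise above a level at which its derivative is always negative. Since $-\dot h\le\alpha(h)<0$ wherever $h<0$, the set $\mathcal C$ is forward invariant. Since $\dot V\le-W/2<0$ on $S_\nu\setminus S_\mu$, so is $S_\ell$ for each $\ell\in(\mu,\nu]$. These sets are nested compact neighborhoods of $S_\mu$ in $\mathcal C$, and their intersection is $S_\mu$. Thus $S_\mu$ is forward invariant and stable. Finally, let $w>0$ be a lower bound for $W$ on the compact set $S_\nu\cap\{V\ge\mu\}$. No solution can stay in $S_\nu\setminus S_\mu$ for longer than $2(\nu-\mu)/w$. ∎

Every neighborhood of the origin contains some $S_\mu$ with $0<\mu<\nu$, because these compact sets shrink to $\{0\}$. Under the hypothesis of (i), we may apply (i) and (iii) with $\mathcal V=\Gamma_\mu$. It follows that, for all small $\epsilon$, solutions from $S_\nu$ stay safe and eventually remain in the given neighborhood.

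**Remark 1** *(Relation to the original statement):* For $\mathcal V=\Gamma_\mu$, parts (ii) and (iii) give [1, Theorem 5.3] with the same threshold. That theorem is printed for an arbitrary $\mathcal V$. What its proof derives in that generality is the inequality in (ii), and the printed conclusions can then fail (Example 1). Part (i) takes the place of the arguments in [1] for the existence of $\bar{\mathcal V}$ and $\mathcal W$ and the positivity of $\bar\epsilon$. It also gives more: $\bar\epsilon$ depends on $\epsilon$ through $e$, so its positivity alone would not show that any parameter is admissible.

The inequality in (ii) holds at unsafe states too. When $\epsilon<\bar\epsilon$, the argument of (iii) therefore applies with $\Gamma_\ell\cap\mathcal D$ in place of $S_\ell$. It then gives stability and attractivity of $\Gamma_\mu\cap\mathcal D$ for solutions in $\mathcal O$, whether or not they start in $\mathcal C$. •

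The comparison also yields a test for convergence to the origin. Its hypothesis differs from the linearization condition of [1, Corollary 5.4], which we do not address.

**Corollary 5.2** *(Convergence under small compatible inputs):* Let $\kappa>0$. Suppose that each $x\in S_\nu\setminus\{0\}$ has a compatible input $v$ with $\|v\|^2\le\kappa W(x)$. Then, for $\epsilon\le1/\kappa$, the origin is asymptotically stable, and $S_\nu$ is forward invariant and lies in its region of attraction.

*Proof:* Lemma 4.1 gives $z_\epsilon\le W/2$ on $S_\nu\setminus\{0\}$. Apply Theorem 5.1(iii) with $\mathcal V=\Gamma_\mu$ for every $\mu\in(0,\nu)$. ∎

## VI. Examples

The first two examples justify the two qualifications in Theorem 5.1, and the third illustrates the corollary. In all of them, $V=\frac12\|x\|^2$ and $\alpha$ is the identity.

**Example 1** *(The neighborhood cannot be arbitrary):* Take $h\equiv1$, $W=V$, $\nu=\frac12$, and
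$$\dot x_1=-x_1+5x_2,\qquad\dot x_2=5x_1-x_2+u.$$
Here $a=10x_1x_2-\frac12\|x\|^2$, $b=x_2$, and $e\equiv-1$. The choices $\mathcal V=\{|x_2|<\frac12\}$, $\bar{\mathcal V}=\{a<0\}$, and $\mathcal W=\emptyset$ meet the hypotheses of [1, Theorem 5.3]. They give $M_1=\frac{11}2$, $M_2=0$, $M_3\ge\frac14$, and $M_4=\infty$, so $\bar\epsilon\ge\frac1{22}$. For $\epsilon=\frac1{23}$, the closed loop is
$$\dot x=\begin{pmatrix}-1&5\\5&-24\end{pmatrix}x.$$
The determinant is $-1$, so there is an unstable eigenvector, and its second coordinate is nonzero. Solutions along it start arbitrarily near the origin, leave $\Gamma_\nu$, and move arbitrarily far from $\mathcal V$. Invariance, stability, and attraction all fail.

Even a neighborhood lying well inside $\Gamma_\nu$ need not itself be stable. For the scalar system $\dot x=u$ with $h\equiv1$, the closed loop is $\dot x=-x/\epsilon$. The set $[-1,1]\cup[2,3]$ is then unstable for every $\epsilon$.

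**Example 2** *(Continuity cannot be dropped):* Write $s=x_1-1$, and take $h=1+x_2$, $W=\|x\|^2$, and
$$\dot x_1=u_1,\qquad\dot x_2=-x_1-x_2+s^2(u_1+u_2).$$
Inequality (3) becomes $s^2(u_1+u_2)\ge s$, which is solvable everywhere. Moving $u$ along $(1,-1)$ does not affect this inequality and changes $\dot V$ at rate $x_1$. Hence $V$ and $h$ are compatible where $x_1\ne0$. Where $x_1=0$, the input $u=0$ is compatible.

Optimality in (4) along $(1,-1)$ gives $u_1-u_2=-x_1/\epsilon$. For $s>0$, we therefore have
$$2\dot x_1\ge\frac1s-\frac{x_1}{\epsilon},$$
which is positive when $s$ is small. Whatever the value of $\epsilon$, no solution starting in $\{x_1>1\}$ enters the unit disc.

The controller in this example is unbounded near the line $x_1=1$, a phenomenon studied in [7], [8]. The Lipschitz property asserted in [1, Proposition 4.1], and used in the proof of [1, Theorem 5.3], thus requires a qualification such as $(c,d)\ne(0,0)$.

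**Example 3** *(The planar system of [1]):* Let $\dot x=x+u$ and $h=\|x-(0,4)\|^2-4$, and choose $W=\|x\|^2$. The input $v=-2x$ gives
$$\dot V=-W,\qquad\dot h+h=12-\|x\|^2,\qquad\|v\|^2=4W.$$
By Corollary 5.2, every $\epsilon\le\frac14$ steers all safe states with $\|x\|^2\le12$ safely to the origin.

## VII. Conclusions

For a continuous penalty-based controller, we have derived the region of attraction guarantee from one optimality inequality and compactness, with the safe part of a sublevel set as the stabilized set. The explicit threshold of [1] is retained and needs no continuity. The proofs of Lemma 4.1 and Theorem 5.1(i) never use that the feasible set is a half-space. They therefore also apply with several barrier constraints or convex input bounds, provided that compatible inputs exist within those constraints and the minimizer is continuous in the state.
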